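# Dynamic Assortment Planning Under Nonparametric Nested Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with $M$ nests of $N$ products chooses an assortment for each of $T$ customers while learning their preferences. Existing regret bounds for nested choice assume that the attraction of a nest is a power $V^\gamma$ of the total weight $V$ offered in it. We replace this power by an unknown function, which we call the link. The model becomes infinite-dimensional, and revenue-ordered assortments are no longer optimal. We show that the minimax regret is determined by how far the link is compatible with utility maximization. If the link satisfies the Block–Marschak inequalities up to order $k$, our policy has regret $\tilde O\big((MN)^{k/(2k+1)}T^{(k+1)/(2k+1)}\big)$ plus a start-up term, and the exponents of $M$ and $T$ cannot be improved. Regularity alone ($k=1$) thus gives the rate $T^{2/3}$. If the link is fully compatible with random utility maximization, the minimax regret for long horizons is $\tilde\Theta(\sqrt{MNT})$. The guarantee known for the nested logit model therefore holds without its functional form. No smoothness is assumed: we prove that each order of the inequalities supplies one bounded derivative.

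## 1. Introduction

A retailer who adds a product to a category gains in one way and loses in another. The category attracts more customers, but some of them switch away from its more profitable products. The nested logit model is the standard description of this trade-off (McFadden 1978, Davis et al. 2014). A customer picks a nest with probability proportional to $V^\gamma$, where $V$ is the total weight of the products offered in that nest. She then picks a product in proportion to its weight.

When the parameters are unknown, the seller must learn them from sales. Performance is measured by the regret against the best assortment. Chen, Shi, Wang and Zhou (2021), henceforth CSWZ, gave the first policy for this problem under the nested logit model. Its regret is $\tilde O(\sqrt{MNT}+MN^2)$, and they proved a lower bound of $\Omega(\sqrt{MT})$.

CSWZ point out that their policy never estimates the exponents $\gamma$, because it measures the attraction of each candidate assortment directly. This raises the question of whether the power form is needed at all. The form is restrictive. It says that doubling the weight of a nest multiplies its attraction by the same factor at every size, so a category can never saturate.

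The policy of CSWZ uses the power form in one essential place. It guarantees that an optimal assortment is revenue-ordered in each nest, which leaves $N+1$ candidates per nest. For the saturating link $1-e^{-V}$ this fails, and their policy can have linear regret (Section 4.1). Running it on all subsets gives a bound of order $\sqrt{M2^NT}$.

Our main contribution is a policy for nests whose attractions are $g_i(V)$, where the links $g_i$ and the weights are all unknown. The links are restricted only by economic rationality. Random utility models are characterized by the Block–Marschak inequalities, which come in orders $1,2,\dots$. Order one is regularity: adding a product never raises the probability of another alternative. If the links satisfy the first $k$ orders, Theorem 1 gives regret with leading term $\tilde O((MN)^{k/(2k+1)}T^{(k+1)/(2k+1)})$. The benchmark is the best of all $2^{MN}$ assortments.

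Our second contribution is a pair of lower bounds (Theorem 2), which show that every order matters. The table lists the leading terms up to logarithmic factors.

| Requirement on the links | Upper bound | Lower bound |
|---|---|---|
| Regularity | $(MN)^{1/3}T^{2/3}$ | $M^{1/3}T^{2/3}$ |
| Inequalities up to order $k$ | $(MN)^{\frac{k}{2k+1}}T^{\frac{k+1}{2k+1}}$ | $M^{\frac{k}{2k+1}}T^{\frac{k+1}{2k+1}}$ |
| Random utility (all orders) | $\sqrt{MNT}$ | $\sqrt{MNT}$ |

The first two lower bounds use only $N=O(\log T)$ products per nest. Hence regret $\mathrm{poly}(M,N)\sqrt T$ is impossible under any fixed number of orders. Under all of them it is attained up to logarithms.

The results rest on four technical points.

1. **Rationality implies smoothness.** The inequalities for a product bound the derivatives of $g(V)/V$ from one side. Those for the no-purchase option bound them from the other. Together they give $|g^{(s)}(V)|\le s!\,g(V)/V^s$ for $s\le k$.

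2. **Weights without a common reference.** In the multinomial logit model every product is compared with the no-purchase option. An unknown link distorts this comparison, so we compare products only with each other. We bound the errors pair by pair, which avoids the extra factor $\sqrt N$ of a confidence ellipsoid.

3. **Interpolation in local units.** Near-optimal assortments may share no product, so their total weights need not be comparable to the required accuracy. We measure each assortment in units of one of its own products and interpolate the link separately for each unit.

4. **Decoupling the nests.** A search over revenue targets lets the nests learn in parallel. Each step of the search has the same regret bound, however wrong its target is.

### 1.1 Related Works

Dynamic assortment planning under the multinomial logit model was studied by Rusmevichientong et al. (2010), Sauré and Zeevi (2013) and Agrawal et al. (2019). Chen, Wang and Zhou (2021) solved the unconstrained case by searching over a scalar revenue level, and our outer search follows that idea. Counting purchases against no-purchases is due to Agrawal et al. CSWZ observed that these counts separate across nests, and our Lemma 3 is a form of their observation. The decomposition of revenue by nest appears in Davis et al. (2014).

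Nested models without the power form have been studied in economics. Kovach and Tserenjigmid (2022) axiomatize nested choice with general nest attractions. Ackerberg and Rysman (2005) question how logit-type models treat crowded categories. Monardo (2026) estimates flexible substitution patterns nonparametrically, and Yu et al. (2026) design experiments to identify nests. These papers do not study regret. We know of no earlier regret bound, polynomial in $N$, for nested choice with unknown links.

The exponent $(k+1)/(2k+1)$ is familiar from one-dimensional bandit and pricing problems. Kleinberg and Leighton (2003) obtain $T^{2/3}$ for posted prices. Wang et al. (2021) and Liu et al. (2021) use local polynomials under an assumed degree of smoothness. Fan et al. (2024) study pricing with an unknown index and a smooth unknown link. We borrow local polynomial approximation and bump constructions from this literature. For Bernstein functions the derivative bound in point 1 is classical (see Schilling et al. 2012). Our step is to derive it, order by order, from the choice inequalities.

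Our estimator uses the optimal designs of Kiefer and Wolfowitz (1960), which Lee and Oh (2026) develop for the multinomial logit model. Its analysis uses effective resistances, as Hendrickx et al. (2019) do for pairwise comparisons. Interpolation nodes are chosen by maximizing a determinant, as for Fekete points and barycentric spanners (Awerbuch and Kleinberg 2008).

### 1.2 Notations and paper organizations

We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $\tilde O$ also hides powers of $\ln T$. The pseudoinverse of a matrix $H$ is $H^+$, and $e_j$ is the $j$-th unit vector.

Section 2 defines the model and states the smoothness property. Section 3 gives the policy and its regret bound. Section 4 gives the lower bounds, and Section 5 concludes. The technical lemmas are proved after the references.

## 2. Model specifications and link space reductions

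### 2.1 The nested model with unknown links

Product $j\in[N]$ of nest $i\in[M]$ has a known revenue $r_{ij}$ and an unknown weight $v_{ij}>0$. Nest $i$ has an unknown *link* $g_i$. This is a continuous function on $[0,\infty)$ that is zero at $0$ and positive elsewhere. For $S\subseteq[N]$ put
$$V_i(S)=\sum_{j\in S}v_{ij},\qquad u_i(S)=g_i(V_i(S)),\qquad \phi_i(S)=\frac{\sum_{j\in S}r_{ij}v_{ij}}{V_i(S)},$$
with $\phi_i(\emptyset)=0$. When $\mathbf S=(S_1,\dots,S_M)$ is offered, the no-purchase option $0$ and product $j\in S_i$ are chosen with probabilities
$$P(0\mid\mathbf S)=\pi(\mathbf S):=\frac1{1+\sum_i u_i(S_i)},\qquad P((i,j)\mid\mathbf S)=\pi(\mathbf S)\,u_i(S_i)\frac{v_{ij}}{V_i(S_i)}.\tag{1}$$
The nested logit model is the case $g_i(V)=V^{\gamma_i}$.

The expected revenue is $R(\mathbf S)=\pi(\mathbf S)\sum_iu_i(S_i)\phi_i(S_i)$, and $R^*$ is its maximum. In period $t$ the seller offers $\mathbf S^{(t)}$, observes the choice and earns $r_t$. The regret is
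$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\big(R^*-R(\mathbf S^{(t)})\big).$$
We will often use the identity
$$R(\mathbf S)-\lambda=\pi(\mathbf S)\Big(\sum_iF_i(S_i,\lambda)-\lambda\Big),\qquad F_i(S,\lambda):=u_i(S)\big(\phi_i(S)-\lambda\big).\tag{2}$$
It shows that $R^*$ is the unique $\lambda$ with $\sum_i\max_SF_i(S,\lambda)=\lambda$.

Let $a$ be an offered product or the no-purchase option, and let $D$ be a set of products not offered in $\mathbf S$. The *Block–Marschak inequality of order $|D|$* is
$$\sum_{A\subseteq D}(-1)^{|A|}P(a\mid\mathbf S\cup A)\ge0.\tag{3}$$
In a random utility model, the left side is the probability that $a$ is chosen from $\mathbf S$ and that every product in $D$ is preferred to $a$. A choice model on a finite set is a random utility model if and only if all these inequalities hold (Block and Marschak 1960, Falmagne 1978).

**Definition 1.** Let $k\in\{1,2,\dots,\infty\}$. A link $g$ belongs to $\mathcal G_k$ if, for every $\beta>0$ and every finite list of weights, the one-nest model with link $\beta g$ satisfies (3) for all orders up to $k$.

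As with the usual condition $\gamma\le1$, we ask that the link be consistent whatever the weights and the overall popularity $\beta$ of the nest. Remark 3 shows why a condition of this kind is needed. Our assumptions are as follows.

- **(A1)** $0\le r_{ij}\le1$.
- **(A2)** $g_1,\dots,g_M\in\mathcal G_k$.
- **(A3)** When all products are offered, each of the $MN+1$ alternatives has probability at least $\kappa$.

The seller knows $k$, $\kappa$ and $T$. The constant $\kappa$ enters only an additive term of the regret, as a similar constant does in Lee and Oh (2024).

### 2.2 Link space reductions

For a link $g$ write $h(V)=g(V)/V$. The first lemma supplies examples.

**Lemma 1.** *Suppose each $g_i$ is $k$ times continuously differentiable on $(0,\infty)$, with $(-1)^{s-1}g_i^{(s)}\ge0$ and $(-1)^sh_i^{(s)}\ge0$ for all integers $1\le s\le k$. Then model (1) satisfies (3) for all orders up to $k$. In particular, $g_i\in\mathcal G_k$.*

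The hypothesis holds with $k=\infty$ for every nonzero Bernstein function
$$g(V)=\beta V+\int_0^\infty(1-e^{-xV})\,\nu(dx),$$
where $\beta\ge0$ and $\nu$ is a nonnegative measure. Indeed, $(1-e^{-xV})/V=\int_0^xe^{-yV}dy$ has derivatives of alternating sign. Thus $\mathcal G_\infty$ contains $V^\gamma$ for $0<\gamma\le1$, $\ln(1+V)$, $V/(1+V)$, $1-e^{-V}$, and all mixtures of their rescalings. Any choice of such links makes (1) a random utility model.

The next lemma reduces a link locally to a polynomial. It assumes no differentiability.

**Lemma 2.** *Let $g\in\mathcal G_k$.*

1. *$g$ is nondecreasing and $h$ is nonincreasing. Hence $g(tV)$ lies between $g(V)$ and $t\,g(V)$ for all $t,V>0$.*
2. *For every integer $1\le d\le k$ and every $V_0>0$ there is a polynomial $q$ of degree less than $d$ such that*
$$|g(V)-q(V)|\le g(V_0)\,(V/V_0-1)^d\qquad\text{for all }V\ge V_0 .$$

By part 1, removing products never lowers the probability of a remaining alternative. So the bound in (A3) holds for the offered alternatives of every assortment.

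The class $\mathcal G_k$ is invariant under rescaling of the argument. In the upper bound we therefore normalize $V_i([N])=1$. Then $\kappa/\min_jv_{ij}$ is at most the probability of nest $i$ under the full assortment, and so
$$\sum_i\frac1{\min_jv_{ij}}\le\frac1\kappa .\tag{4}$$

## 3. Elimination-based dynamic assortment planning policies

The policy has three layers. Algorithm 1 runs a short pilot and then searches for $R^*$. For each revenue target $\lambda$, every nest runs its own copy of Algorithm 2, which eliminates subsets with a low value of $F_i(\cdot,\lambda)$. Algorithm 3 supplies the estimates and offers only subsets that have not been eliminated.

Let $C_1,C_2,C_3$ be sufficiently large absolute constants, chosen in this order, and put
$$\ell=\lceil4\ln T\rceil,\qquad d=\min\{k,\ell\},\qquad \alpha=\frac d{2d+1},\qquad \eta=\frac1{20\sqrt N},$$
$$B=C_3\,\ell^5\big((MN)^\alpha T^{1-\alpha}+N/\kappa\big).$$
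Everything stops after $T$ periods. If a step is undefined, for instance because a count is zero, the policy acts arbitrarily from then on. This does not happen on the event of Lemma 5.

**Algorithm 1 (the policy).**

1. Offer all products for $\lceil C_1N\ell/\kappa\rceil$ periods. Let $\tilde v_{ij}$ be the share of product $j$ among the purchases from nest $i$, and let $\tilde V_i(S)=\sum_{j\in S}\tilde v_{ij}$.
2. Divide the nonempty subsets of nest $i$ into the *bands* $\{S:2^{-s-1}<\tilde V_i(S)\le2^{-s}\}$, for $s=0,\dots,\lfloor\log_2T\rfloor$. For each $s$, spend $\lceil C_1\ell/\kappa\rceil$ periods in which every nest offers one fixed member of its $s$-th band, if it has one. The *level* $b$ of that band is the ratio of the nest's purchases to the no-purchases in those periods.
3. Set $[\lambda_-,\lambda_+]=[0,1]$. While $W:=\lambda_+-\lambda_->1/T$, run the following *trial*. Put $\lambda=(\lambda_-+\lambda_+)/2$ and start Algorithm 2 afresh in every nest.
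   - If the sum of $\lambda-r_t$ over the trial exceeds $2B$, end the trial and set $\lambda_+=\lambda$.
   - If this has not happened after $\lceil12B/W\rceil$ periods, end the trial and set $\lambda_-=\lambda-W/4$.
4. Run Algorithm 2 afresh in every nest with $\lambda=\lambda_-$ for the remaining periods.

When discussing a single nest we drop the index $i$.

**Algorithm 2 (one nest, target $\lambda$).** Initially all subsets are active and $\Delta$ is the largest level in the nest. Repeat the following *phase*.

1. For each band of level $b\ge\Delta$ that contains active sets, call Algorithm 3 on those sets with $\epsilon=\Delta/b$.
2. Give each nonempty active set $S$ the box $[0,1]\times[b/3,3b]$ of pairs $(\phi,u)$, where $b$ is the level of its band. If $S$ was estimated in step 1, intersect the box with
$$|\phi-\hat\phi(S)|\le C_2\epsilon,\qquad |u-\hat u(S)|\le C_2\,d\,\epsilon\,b(1+b).\tag{5}$$
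3. Let $\overline f(S)$ and $\underline f(S)$ be the largest and smallest values of $\min\{u(\phi-\lambda),1\}$ on the box. Both are zero for $S=\emptyset$.
4. Deactivate $S$ if $\overline f(S)<0$, or if $\overline f(S)<\underline f(S')$ for some active $S'$. Halve $\Delta$.

If only $\emptyset$ remains active, the nest offers it from then on.

Algorithm 3 collects its data in tests. A *test of $S$ of size $m$* offers $S$ in the nest until $m$ purchases have been made from that nest. Different nests need not synchronize their tests, for the following reason.

**Lemma 3.** *Condition on the history at the start of a list of tests that is fixed at that time. Whatever the other nests offer, the products bought in these tests are independent, with law $v_j/V(S)$ in a test of $S$. The number of no-purchases in a test of $S$ of size $m$ is a sum of $m$ independent geometric variables on $\{0,1,\dots\}$ with mean $1/u(S)$.*

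To see this, condition on the past and on the current outcome being either a no-purchase or a purchase from this nest. By (1), these outcomes have probabilities proportional to $1$ and $u(S)v_j/V(S)$, which do not involve the other nests. In the analysis, interrupted tests are completed with fictitious independent draws.

### 3.1 Estimation over a family of assortments

Let $\mathcal A$ be a family of sets in one band. For $j\in S\in\mathcal A$ put $\tilde p_j^S=\tilde v_j/\tilde V(S)$, and define
$$H_S=\sum_{\{j,j'\}\subseteq S}\tilde p^S_j\,\tilde p^S_{j'}\,(e_j-e_{j'})(e_j-e_{j'})^\top .$$
Thus $x^\top H_Sx$ is the variance of $x_j$ when $j$ is drawn from $\tilde p^S$.

**Lemma 4.** *For every $m\ge N^2$ there are integers $m_S\ge0$ with $\sum_{S\in\mathcal A}m_S\le2m$, and products $c(S)\in S$, with the following properties. Put*
$$H=\sum_Sm_SH_S,\qquad \Omega_{jj'}=(e_j-e_{j'})^\top H^+(e_j-e_{j'}),\qquad \|x\|_*^2=\max_{S\in\mathcal A}\sum_{j\in S}\tilde p_j^S(x_j-x_{c(S)})^2 .$$
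*Then for all $S\in\mathcal A$ and $x\in\mathbb R^N$,*
$$\sum_{j\in S}\tilde p_j^S\,\Omega_{j,c(S)}\le\frac{2N}m,\qquad \|x\|_*^2\le\frac{2N}m\,x^\top Hx,\qquad x^\top Hx\le2m\|x\|_*^2.\tag{6}$$

We call $c(S)$ the *anchor* of $S$. For $\theta\in\mathbb R^N$, let $p^S(\theta)$ be the probability vector proportional to $e^{\theta_j}$ on $S$ and zero elsewhere.

**Algorithm 3 (family $\mathcal A$, level $b$, accuracy $\epsilon\le1$).**

1. Apply Lemma 4 with $m=\lceil N\ell(\epsilon^{-2}+1/\min_j\tilde v_j)\rceil$. Test each $S$ with size $m_S$, and let $n\in\mathbb R^N$ count the purchases of each product.
2. Choose $\hat\theta$ to minimize $\big\|H^+\big(n-\sum_Sm_Sp^S(\theta)\big)\big\|_*$ subject to $|\theta_j-\ln\tilde v_j|\le\eta$ for all $j$. Put
$$\hat\phi(S)=\sum_jr_j\,p_j^S(\hat\theta),\qquad \hat z(S)=\sum_{j\in S}e^{\hat\theta_j-\hat\theta_{c(S)}} .$$
3. Let $\omega=\epsilon^{1/d}$. Put two sets in the same *group* if they have the same anchor and the same value of $\lfloor\log_{1+\omega}\hat z\rfloor$.
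4. In each group choose *nodes* $S_1,S_2,\dots$ as follows. If $\hat z$ takes at most $d$ values in the group, choose one set for each value. Otherwise choose $d$ sets that maximize $\prod_{s<s'}|\hat z(S_s)-\hat z(S_{s'})|$.
5. Test each node with size $m'=\lceil\ell/\epsilon^2\rceil$. Divide the number of no-purchases by $m'$, project the result onto $[1/(3b),3/b]$, and call its reciprocal $\bar u_s$.
6. Return $\hat\phi(S)$ and $\hat u(S)=\sum_sL_s(\hat z(S))\,\bar u_s$. Here the $L_s$ are the Lagrange basis polynomials for the points $\hat z(S_s)$ in the group of $S$.

The number $\hat z(S)$ estimates $V(S)/v_{c(S)}$. The weight of the anchor need not be known accurately, because it is absorbed into the function being interpolated.

For a fixed anchor, $\hat z$ varies over the band by a factor of at most $2e^{4\eta}<3$. So there are $O(N/\omega)$ groups. The number of purchases in one call is therefore at least $\epsilon^{-2}$ and at most
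$$O\Big(d\,\ell N\big(\epsilon^{-1/\alpha}+1/\min_j\tilde v_j\big)\Big),\tag{7}$$
where we used $1/\alpha=2+1/d$.

### 3.2 Regret analysis

**Theorem 1.** *Under (A1)–(A3), for $T\ge2$, Algorithm 1 satisfies*
$$\mathrm{Regret}\lesssim(\ln T)^6\Big((MN)^{\frac k{2k+1}}\,T^{\frac{k+1}{2k+1}}+\frac N\kappa\Big).$$
*The implied constant does not depend on $k$. For $k=\infty$ both exponents are read as $1/2$.*

**Corollary 1.** *If all links lie in $\mathcal G_\infty$ and $\kappa\gtrsim1/(MN)$, the regret is $\tilde O(\sqrt{MNT}+MN^2)$.*

This is the bound that CSWZ obtain for power links, although they need no lower bound on choice probabilities.

We now give the main steps of the proof. The pilot lasts $O(\ell^2N/\kappa)$ periods. We may assume that it ends before time $T$, since otherwise there is nothing to prove. In particular, $MN^2\le N/\kappa\le T$. Write $\pi_t=\pi(\mathbf S^{(t)})$.

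**Lemma 5.** *With probability $1-O(1/T)$ the following all hold.*

1. *$|\ln(\tilde v_{ij}/v_{ij})|\le\eta$ for all $i,j$. Moreover, $u_i(S)\in[b/3,3b]$ for every $S$ in a band of level $b$.*
2. *In every completed call of Algorithm 3, the true pair $(\phi(S),u(S))$ satisfies (5) for all $S\in\mathcal A$.*
3. *For every interval $I$ of periods and every nest $i$, with $n_i(I)$ the number of purchases from nest $i$ during $I$,*
$$\sum_{t\in I}\pi_tu_i(S_i^{(t)})\le2\big(n_i(I)+\ell\big),\qquad \Big|\sum_{t\in I}\big(r_t-R(\mathbf S^{(t)})\big)\Big|\le\sqrt{T\ell}\le B .$$

Call this event $\mathcal E$. For a target $\lambda\in[0,1]$ put $f_i(S)=\min\{F_i(S,\lambda),1\}$ and $f_i^*=\max_Sf_i(S)\ge0$. The truncation at $1$ keeps large attractions out of the leading term.

**Lemma 6.** *On $\mathcal E$, every set $S$ that nest $i$ offers during a call with accuracy $\epsilon$ satisfies $f_i^*-f_i(S)\lesssim d\,\epsilon\,u_i(S)$. If Algorithm 2 offers $\emptyset$, then $f_i^*=0$.*

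**Lemma 7.** *On $\mathcal E$, suppose that all nests start Algorithm 2 with the same target $\lambda\le R^*$. Then $\sum_{t\in I}(\lambda-R(\mathbf S^{(t)}))\le B$ for every initial segment $I$ of this run.*

*Proof of Theorem 1.* The complement of $\mathcal E$ contributes $O(1)$, so we work on $\mathcal E$.

We first show that $R^*\in[\lambda_-,\lambda_+]$ at all times. If $\lambda\le R^*$, Lemmas 7 and 5(3) keep the sum of $\lambda-r_t$ at most $2B$. Hence $\lambda_+$ is lowered to $\lambda$ only when $\lambda>R^*$. If instead a trial completes $n\ge12B/W$ periods without exceeding $2B$, then
$$nR^*\ge\sum_tR(\mathbf S^{(t)})\ge n\lambda-3B,$$
so $R^*\ge\lambda-W/4$.

Now consider any trial, possibly cut off at time $T$. It has $n\le12B/W+1$ periods, and its regret is
$$n(R^*-\lambda)+\sum_t(\lambda-r_t)+\sum_t\big(r_t-R(\mathbf S^{(t)})\big)\le\frac{nW}2+(2B+1)+B\le9B+2 .$$
Each completed trial multiplies $W$ by at most $3/4$, so there are $O(\ell)$ trials. In step 4 we have $0\le R^*-\lambda\le1/T$, so Lemma 7 bounds the regret of that step by $B+1$. Including the pilot, the total is $O(\ell B)$.

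This proves the theorem when $k\le\ell$. When $k>\ell$,
$$(MN)^\alpha T^{1-\alpha}=\sqrt{MNT}\,\Big(\frac T{MN}\Big)^{1/(4\ell+2)}\le2\sqrt{MNT}.$$
Since $T\ge MN$, this is at most twice the leading term in the statement. ∎

**Remark 1 (constraints).** Suppose nest $i$ may offer only members of a family $\mathbb S_i$ that contains all sets of size at most two. Cardinality limits are an example. Replace step 1 of Algorithm 1 by the same number of periods on each pair $\{1,j\}$, and normalize the estimated weight ratios. Restrict the bands and the active sets to $\mathbb S_i$. The rest of the proof is unchanged. Theorem 1 then holds against the constrained optimum, with $N^2/\kappa$ in place of $N/\kappa$.

## 4. Regret lower bounds

**Theorem 2.**

*(a) Let $N\ge3$ and $T\ge MN$. For every policy there is an instance with links in $\mathcal G_\infty$ and $\kappa\gtrsim1/(MN)$ on which*
$$\mathrm{Regret}\gtrsim\sqrt{MNT}.$$
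*This holds even if the policy knows the links.*

*(b) Let $k<\infty$ and $T\ge M$. There are a constant $c_k>0$, depending only on $k$, and a nest size $N\le2+\log_2T$ with the following property. For every policy there is an instance with links in $\mathcal G_k$ and $1/\kappa\lesssim M(T/M)^{1/(2k+1)}$ on which*
$$\mathrm{Regret}\ge c_k\,M^{\frac k{2k+1}}\,T^{\frac{k+1}{2k+1}} .$$
*This holds even if the policy knows the weights.*

**Remark 2 (tightness).** By part (a), Corollary 1 is optimal in $M$, $N$ and $T$, up to logarithms, once $T\ge MN^3$. For the values of $N$ and $\kappa$ in part (b), Theorem 1 gives $\tilde O(M^{k/(2k+1)}T^{(k+1)/(2k+1)})$, so it is optimal there too. CSWZ conjectured a $\sqrt{MNT}$ lower bound for power links. Part (a) uses a different link and does not decide that conjecture.

### 4.1 Construction of adversarial model parameters

As in CSWZ, we hide a separate decision in each nest. Each nest has a *type* $a\in\{0,1,\dots,J\}$. For $a\ge1$ the best subset is $S^{(a)}$, and these subsets are distinct. Type $0$ serves only for comparison. Let $0<\epsilon\le1/10$. We do not normalize the weights in this section.

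**Construction (a).** Every link is $g(V)=\beta(1-e^{-V})$ with $\beta=10^{-3}/M$. Product $1$ has revenue $1$ and weight $1$. The other $J=N-1$ products have revenue $3/4$ and weight $5$. In a nest of type $a\ge1$, the weight of product $a+1$ is lowered to $5-\epsilon$. Put $S^{(a)}=\{1,a+1\}$.

One cheap product helps in this construction, but a second one hurts. The proof of Lemma 8 shows that the revenue level sets $\emptyset$, $\{1\}$ and $[N]$ each lose a constant multiple of $1/M$ per nest. A policy restricted to them has linear regret.

**Construction (b).** Product $j\in[N]$ has weight $2^{1-j}$. Product $1$ has revenue $1$, and the others have revenue $2/3$. Let $J=2^{N-1}\ge2$. For $a\in[J]$, let $S^{(a)}$ be the unique subset of weight $V_a=1+(a-1)/J$. Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\psi(0)=1$. With $\beta=1/(M(1+\epsilon))$, the links of the types are
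$$g^{[0]}(V)=\frac{\beta V}{1+V},\qquad g^{[a]}(V)=g^{[0]}(V)\Big(1+\epsilon\,\psi\big(J(V-V_a)\big)\Big).$$

For a vector of types $\mathbf a$, let $P_{\mathbf a}$ be the resulting choice model. Write $(a,\mathbf a_{-i})$ for $\mathbf a$ with its $i$-th entry replaced by $a$.

**Lemma 8.** *In construction (a) the links lie in $\mathcal G_\infty$. In construction (b) they lie in $\mathcal G_k$ if $\epsilon J^k$ is below a positive constant depending on $k$. In both constructions, (A3) holds with $\kappa\gtrsim1/(MJ)$. Moreover, there are absolute constants $c_0,C_0>0$ such that for all $\epsilon\le1/10$, $\mathbf a\in[J]^M$, $i$ and $\mathbf S$,*
$$R^*-R(\mathbf S)\ge\frac{c_0\epsilon}M\,\#\{i':S_{i'}\ne S^{(a_{i'})}\}\quad\text{under }P_{\mathbf a},\tag{8}$$
$$\sum_{a=1}^J\mathrm{KL}\big(P_{(0,\mathbf a_{-i})}(\cdot\mid\mathbf S)\,\big\|\,P_{(a,\mathbf a_{-i})}(\cdot\mid\mathbf S)\big)\le\frac{C_0\epsilon^2}M.\tag{9}$$

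### 4.2 Reduction to average-case regret

Let $T_{i,a}$ be the number of periods in which nest $i$ offers $S^{(a)}$. By (8), the worst-case regret is at least
$$\frac{c_0\epsilon}M\sum_{i=1}^M\ \frac1{J^M}\sum_{\mathbf a\in[J]^M}\big(T-\mathbb E_{\mathbf a}T_{i,a_i}\big).\tag{10}$$

### 4.3 Pinsker's inequality

Fix $i$ and $\mathbf a_{-i}$, and let $\mathbb P_a$ be the law of the whole history under $(a,\mathbf a_{-i})$. The chain rule and (9) give $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le C_0T\epsilon^2/M$. Also $\sum_aT_{i,a}\le T$. By the inequalities of Pinsker and Jensen,
$$\frac1J\sum_{a=1}^J\mathbb E_aT_{i,a}\le\frac TJ+T\sqrt{\frac{C_0T\epsilon^2}{2MJ}} .$$
Since $J\ge2$, the right side is at most $3T/4$ whenever
$$\epsilon^2\le\frac{MJ}{8C_0T}.\tag{11}$$
In that case (10) is at least $c_0\epsilon T/4$.

For part (a), take $\epsilon$ to be a small constant times $\sqrt{MJ/T}$.

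For part (b), let $J$ be the smallest power of two with $J\ge2$ and $J^{2k+1}\ge T/M$. Then $J\le2(T/M)^{1/(2k+1)}$. Take $\epsilon$ to be $J^{-k}$ times a small constant depending on $k$. Condition (11) holds, the links lie in $\mathcal G_k$, and $\epsilon T$ has the stated order. This proves Theorem 2. ∎

**Remark 3 (why consistency is required of the link).** It would not be enough to assume that the given $MN$ products follow a random utility model. Fix $M$ and $N$ in construction (b). At $\epsilon=0$ the finitely many inequalities (3) are strict, by the proof of Lemma 1. So they still hold for small $\epsilon$. For large $T$, equality in (11) therefore produces random utility models on which the regret is $\gtrsim\sqrt{M2^NT}$.

## 5. Conclusions

Regret of order $\sqrt{MNT}$ does not depend on the power form of the nested logit model, or on revenue-ordered assortments. It is attainable for all links that are compatible with random utility maximization, and it is optimal for that class. If only the first $k$ orders of the Block–Marschak inequalities are imposed, the optimal exponent of $T$ rises to $(k+1)/(2k+1)$.

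Three questions remain. Our policy enumerates the subsets of each nest, so we make no claim of polynomial running time in $N$. For finite $k$ we have determined the exponents of $M$ and $T$, but not the dependence on $N$. Finally, it would be useful to remove the start-up term $N/\kappa$.

## Proofs of Statements

### EC.1 Proof of Lemma 1

Regard $\pi=(1+G)^{-1}$, with $G=\sum_ig_i(V_i)$, as a function of $(V_1,\dots,V_M)$. By the formula of Faà di Bruno, a partial derivative of $\pi$ of order $s\le k$ is a sum of terms
$$(-1)^n\,n!\,(1+G)^{-n-1}\,(\partial_1G)\cdots(\partial_nG).$$
Here $\partial_1,\dots,\partial_n$ are partial derivatives whose orders are positive and sum to $s$. Each nonzero term has sign $(-1)^n(-1)^{s-n}=(-1)^s$. By the Leibniz rule, the same sign pattern holds for $P((i,j)\mid\mathbf S)=v_{ij}h_i(V_i)\pi$.

Adding a product increases one coordinate $V_i$. The left side of (3) is thus $(-1)^s$ times a mixed forward difference of order $s=|D|$. This difference is an integral of a partial derivative of order $s$, which proves (3). Empty nests are covered by continuity. The hypothesis is unchanged when $g_i$ is multiplied by $\beta$, so $g_i\in\mathcal G_k$.

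If every $g_i'$ is positive, the term with $n=s$ is nonzero and the inequalities are strict. ∎

### EC.2 Proof of Lemma 2

Offer one product of weight $V$, and let $D$ consist of $s\le k$ products of weight $x$. As $\beta\to0$, the no-purchase probability is $1-\beta g+O(\beta^2)$. The probability of the first product is $\beta Vh+O(\beta^2)$. Here $g$ and $h$ are evaluated at the total offered weight. Divide (3) by $\beta$ and let $\beta\to0$. With $\Delta_x$ the forward difference of step $x$, this gives
$$(-1)^{s-1}\Delta_x^sg(V)\ge0,\qquad(-1)^s\Delta_x^sh(V)\ge0\qquad(V,x>0).\tag{12}$$
The case $s=1$ is part 1.

For part 2, suppose first that $g$ is smooth. Put $a_s=(-1)^sV^sh^{(s)}(V)$. The second inequality in (12) gives $a_s\ge0$. Since $g^{(s)}=Vh^{(s)}+sh^{(s-1)}$, the first gives
$$0\le(-1)^{s-1}V^{s-1}g^{(s)}(V)=s\,a_{s-1}-a_s .$$
By induction $a_s\le s!\,h(V)$. Hence $|g^{(d)}(V)|\le d!\,h(V)/V^{d-1}$, and this bound is nonincreasing in $V$. So the Taylor polynomial of degree $d-1$ at $V_0$ has error at most
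$$h(V_0)\,V_0^{1-d}\,(V-V_0)^d=g(V_0)\,(V/V_0-1)^d .$$

For general $g$, let $g_\sigma(V)=\int g(tV)\chi_\sigma(t)\,dt$, where $\chi_\sigma$ is a smooth probability density supported in $[1-\sigma,1+\sigma]$. The inequalities (12) survive rescaling and averaging, so the smooth function $g_\sigma$ satisfies them. As $\sigma\to0$, $g_\sigma\to g$ locally uniformly. The Taylor polynomials of $g_\sigma$ are uniformly bounded on $[V_0,2V_0]$, so a subsequence converges to a polynomial $q$ of degree less than $d$. The error bound passes to the limit. ∎

### EC.3 Proof of Lemma 4

Let $E$ be the span of the vectors $e_j-e_{j'}$ with $j,j'$ in a common member of $\mathcal A$. If $E=\{0\}$, all members are singletons and the lemma is trivial.

Otherwise choose a probability vector $\rho$ on $\mathcal A$ that maximizes the determinant of $H_\rho=\sum_S\rho_SH_S$ restricted to $E$. The derivative of the log-determinant in the direction $H_S-H_\rho$ is nonpositive. Hence $\operatorname{tr}(H_\rho^+H_S)\le\dim E\le N$ for all $S\in\mathcal A$.

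The matrices $H_S$ lie in a space of dimension $\binom N2$. By Carathéodory's theorem we may assume that $\rho$ has at most $N^2$ nonzero entries. Put $m_S=\lceil m\rho_S\rceil$. Then $\sum_Sm_S\le2m$ and $H\succeq mH_\rho$, and both matrices have range $E$. Therefore
$$\sum_{j,j'\in S}\tilde p^S_j\,\tilde p^S_{j'}\,\Omega_{jj'}=2\operatorname{tr}(H^+H_S)\le\frac{2N}m .$$
Some $j'=c(S)$ does at least as well as the average, which gives the first inequality in (6). The second follows from the Cauchy–Schwarz bound $(x_j-x_{j'})^2\le\Omega_{jj'}\,x^\top Hx$, valid when $e_j-e_{j'}\in E$. The third holds because the variance $x^\top H_Sx$ is at most the mean squared deviation from $x_{c(S)}$. ∎

### EC.4 Proof of Lemma 5

We use two forms of Bernstein's inequality (Vershynin 2018, Section 2.8). Each fails with probability at most $2e^{-\ell}$.

- A sum of independent centered variables, each bounded by $K$ and with total variance $\sigma^2$, is $O(\sigma\sqrt\ell+K\ell)$ in absolute value.
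- The average of $m'\ge\ell$ independent geometric variables of mean $y$ is within $O((1+y)\sqrt{\ell/m'})$ of $y$. This applies because their subexponential norm is $O(1+y)$.

**Part 1.** In step 1 of Algorithm 1, every product count has mean at least $C_1N\ell$. By the Chernoff bound, it is within a factor $e^{\pm\eta/2}$ of its mean, except with probability $2e^{-\ell}$. This gives the bound on $\tilde v$. In the same way, each level $b$ is within a factor $1.2$ of the attraction of the set that was offered.

Two sets in one band have total weights within a factor $2e^{2\eta}<2.3$. By Lemma 2(1), so do their attractions. Since $1.2\cdot2.3<3$, part 1 follows.

**Part 2: the weights.** Assume part 1 and condition on the history at the start of a call. The vector $\theta^*=\ln v$ is feasible in step 2 of Algorithm 3. For every feasible $\theta$, the ratio $p_j^S(\theta)/\tilde p^S_j$ lies in $[e^{-2\eta},e^{2\eta}]$. Put
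$$x=H^+\Big(n-\sum_Sm_Sp^S(\theta^*)\Big).$$

Fix $j,j'$ in a common member of $\mathcal A$, and let $a=H^+(e_j-e_{j'})$. By Lemma 3, $x_j-x_{j'}$ is a sum of independent terms $a_X-\mathbb Ea_X$, one for each purchased product $X$. Their total variance is at most $e^{4\eta}a^\top Ha=e^{4\eta}\Omega_{jj'}$.

To bound the terms, let $l,l'\in S\in\mathcal A$. Since $\tilde p_l^S\ge\tilde v_l$, (6) and the choice of $m$ give $\Omega_{l,c(S)}\le2/\ell$. The triangle inequality for $\sqrt\Omega$ then gives $\Omega_{ll'}\le8/\ell$. By Cauchy–Schwarz,
$$|a_l-a_{l'}|\le\sqrt{\Omega_{ll'}\Omega_{jj'}}\le\sqrt{8\Omega_{jj'}/\ell}.$$
Bernstein's inequality now yields $|x_j-x_{j'}|\lesssim\sqrt{\ell\,\Omega_{jj'}}$. Take a union bound over the at most $N^2$ pairs and use (6):
$$\|x\|_*^2\lesssim\ell N/m\le\epsilon^2 .$$

Let $\delta=\hat\theta-\theta^*$. The Jacobian of $p^S(\theta)$ has the same form as $H_S$, with $p^S(\theta)$ in place of $\tilde p^S$. Integrating it along the segment from $\theta^*$ to $\hat\theta$ gives
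$$\sum_Sm_S\big(p^S(\hat\theta)-p^S(\theta^*)\big)=\bar H\delta,\qquad e^{-4\eta}H\preceq\bar H\preceq e^{4\eta}H .$$
The minimality of $\hat\theta$ implies $\|H^+\bar H\delta\|_*\le2\|x\|_*$.

Put $y=H^+(H-\bar H)\delta$. Since $e^{4\eta}-1\le5\eta$, we have $y^\top Hy\le25\eta^2\,\delta^\top H\delta$. By (6),
$$\|y\|_*^2\le\frac{2N}m\cdot25\eta^2\cdot2m\,\|\delta\|_*^2=\tfrac14\|\delta\|_*^2 .$$
By (6) the seminorm vanishes on the kernel of $H$. Therefore
$$\|\delta\|_*=\|H^+H\delta\|_*\le2\|x\|_*+\tfrac12\|\delta\|_*,$$
and so $\|\delta\|_*\lesssim\epsilon$.

Fix $S\in\mathcal A$, and write $c=c(S)$, $p=p^S(\theta^*)$ and $\tau=\sum_jp_je^{\delta_j-\delta_c}$. Since $|\delta_j-\delta_c|\le4\eta\le1/5$, we have $e^{-1/5}\le\tau\le e^{1/5}$ and
$$\sum_jp_j\,|e^{\delta_j-\delta_c}-1|\lesssim\|\delta\|_*\lesssim\epsilon .$$
As $p_j^S(\hat\theta)=p_je^{\delta_j-\delta_c}/\tau$, this gives $|\hat\phi(S)-\phi(S)|\lesssim\epsilon$. Also $v_c\hat z(S)=\tau V(S)$, so Lemma 2(1) gives
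$$|g(v_c\hat z(S))-u(S)|\le|\tau-1|\,u(S)\lesssim\epsilon b.\tag{13}$$

**Part 2: the link.** Consider a group with anchor $c$ whose values of $\hat z$ lie in $[z_0,(1+\omega)z_0)$. By monotonicity and (13), $g(v_cz_0)\lesssim b$. Apply Lemma 2(2) at $V_0=v_cz_0$, recall that $\omega^d=\epsilon$, and use (13). We obtain a polynomial $q$ of degree less than $d$ with
$$|u(S)-q(\hat z(S))|\lesssim\epsilon b\qquad\text{for every }S\text{ in the group.}\tag{14}$$

For every such $S$ we claim that
$$q(\hat z(S))=\sum_sL_s(\hat z(S))\,q(\hat z(S_s)),\qquad|L_s(\hat z(S))|\le1 .\tag{15}$$
This is clear if every value of $\hat z$ in the group belongs to a node. Otherwise there are $d$ nodes, and interpolation reproduces $q$. Moreover, $L_s(\hat z(S))$ is then a ratio of two Vandermonde determinants whose denominator is maximal in absolute value.

By Lemma 3 and Bernstein's inequality, $|1/\bar u_s-1/u(S_s)|\lesssim\epsilon(1+1/b)$. The projection in step 5 can only reduce this error. Both $\bar u_s$ and $u(S_s)$ are at most $3b$, so $|\bar u_s-u(S_s)|\lesssim\epsilon b(1+b)$. Together with (14) and (15), this gives
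$$|\hat u(S)-u(S)|\lesssim d\,\epsilon\,b(1+b).$$
Part 2 follows for $C_2$ large enough.

**Part 3.** The conditional probability of a purchase from nest $i$ in period $t$ is $\pi_tu_i(S_i^{(t)})$. Hence
$$\mathbb E\exp\Big((1-e^{-1})\sum_{t\in I}\pi_tu_i(S_i^{(t)})-n_i(I)\Big)\le1 .$$
Markov's inequality gives the first bound, except with probability $e^{-\ell}$. The second bound is the Azuma–Hoeffding inequality.

Finally, each nest starts at most $T$ tests, there are at most $T^2$ intervals, and $MN^2\le T$. The total failure probability is $O(T^3e^{-\ell})=O(1/T)$. ∎

### EC.5 Proof of Lemma 6

On $\mathcal E$ every box contains the true pair. We first show that in the phase with parameter $\Delta$,
$$\overline f(S)\ge0\quad\Longrightarrow\quad\overline f(S)-\underline f(S)\lesssim d\Delta.\tag{16}$$
This is trivial for $S=\emptyset$. If $b<\Delta$, the difference is at most $6b\le6\Delta$.

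Otherwise let $(\phi_1,u_1)$ attain $\overline f(S)$, so that $s:=\phi_1-\lambda\in[0,1]$. Let $(\phi_2,u_2)$ be any point of the box. Then $u_2(\phi_2-\lambda)\ge u_2s-6C_2\epsilon b$. Furthermore,
$$\min\{u_1s,1\}-\min\{u_2s,1\}\le\frac{|u_1-u_2|}{u_1}\min\{3b,1\}\lesssim d\,\epsilon\,(1+b)\min\{3b,1\}\le4d\,\epsilon b .$$
Since $\epsilon b=\Delta$, this proves (16).

A maximizer $S^\circ$ of $f$ is never deactivated, because $\overline f(S^\circ)\ge f^*\ge0$. In particular, $f^*=0$ if only $\emptyset$ remains. A set $S$ that survives the phase has $\overline f(S)\ge\max\{0,\underline f(S^\circ)\}$. Applying (16) to both $S$ and $S^\circ$ gives $f^*-f(S)\lesssim d\Delta$.

A set offered in a phase has survived the previous phase, whose parameter was $2\Delta$. In the first phase all sets satisfy $f^*-f(S)\le6\Delta$. In both cases $f^*-f(S)\lesssim d\Delta=d\epsilon b\le3d\epsilon\,u(S)$. ∎

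### EC.6 Proof of Lemma 7

Since $\lambda\le R^*$, identity (2) gives $\sum_i\max_SF_i(S,\lambda)\ge\lambda$. Each maximum is nonnegative and $\lambda\le1$, so also $\sum_if_i^*\ge\lambda$. Using (2) again and $F_i\ge f_i$,
$$\lambda-R(\mathbf S^{(t)})\le\sum_i\pi_t\big(f_i^*-f_i(S_i^{(t)})\big).\tag{17}$$

Consider one call of Algorithm 3 in nest $i$, possibly unfinished. Let $Q$ be the sum of $\pi_tu_i(S_i^{(t)})$ over its periods in $I$. By Lemma 6, the call contributes $O(d\epsilon Q)$ to the sum of (17) over $I$.

By (7) and Lemma 5(3), there is $A=O(d\ell N)$ with
$$Q\le A\max\{\epsilon^{-1/\alpha},\,1/\min_j\tilde v_{ij}\}.$$
If the first entry is the larger, then $\epsilon Q^\alpha\le A^\alpha$. Otherwise we use $\epsilon\le1$. In either case
$$\epsilon Q\le A^\alpha Q_i^{1-\alpha}+\frac A{\min_j\tilde v_{ij}},\qquad\text{where }Q_i=\sum_{t\in I}\pi_tu_i(S_i^{(t)})\ge Q .$$

A nest has $O(\ell)$ bands. Within a band, $\epsilon$ halves from one call to the next, and a completed call takes at least $\epsilon^{-2}$ periods. So a nest makes $O(\ell^2)$ calls in the run.

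By (1), $\sum_iQ_i\le T$. Concavity then gives $\sum_iQ_i^{1-\alpha}\le M^\alpha T^{1-\alpha}$. By (4) and Lemma 5(1), $\sum_i1/\min_j\tilde v_{ij}\le2/\kappa$. The sum of (17) over $I$ is therefore
$$O\Big(d\ell^2\big(A^\alpha M^\alpha T^{1-\alpha}+A/\kappa\big)\Big).$$
Since $d\le\ell$, this is at most $B$ for $C_3$ large enough. ∎

### EC.7 Proof of Lemma 8

**The links and $\kappa$.** The link in (a) is a Bernstein function. In (b), the perturbation is supported in $[1/2,2]$. On that interval, the derivatives of $V/(1+V)$ and $1/(1+V)$ of orders $1,\dots,k$ have the signs required by Lemma 1 and are bounded away from zero. The perturbation changes them by at most $\epsilon J^k$ times a constant depending on $k$. So Lemma 1 applies when $\epsilon J^k$ is small.

In both constructions $\sum_iu_i\le1$, so $\pi\ge1/2$. A full nest has attraction $\gtrsim1/M$, and each product has a share $\gtrsim1/J$ of it. Hence $\kappa\gtrsim1/(MJ)$.

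**Inequality (8).** By (2),
$$R^*-R(\mathbf S)\ge\frac12\sum_i\Big(\max_SF_i(S,R^*)-F_i(S_i,R^*)\Big).$$
It suffices to show that in a nest of type $a$, the set $S^{(a)}$ beats every other set by $\gtrsim\epsilon/M$.

In construction (a) we have $R^*\le10^{-3}$. A set of weight $V$ that contains product $1$ has
$$F/\beta=\Phi(V)-R^*(1-e^{-V}),\qquad\Phi(V)=(1-e^{-V})\Big(\frac34+\frac1{4V}\Big).$$
On $[5.9,6]$,
$$\Phi'(V)=e^{-V}\Big(\frac34+\frac1{4V}\Big)-\frac{1-e^{-V}}{4V^2}\le0.0022-0.0069<-0.004 .$$
Thus $S^{(a)}$, of weight $6-\epsilon$, beats every other pair $\{1,j\}$ by at least $0.004\beta\epsilon$. Its own value of $F/\beta$ is at least $\Phi(6)-0.001>0.788$. For the remaining sets, $F/\beta$ is at most:

- $\Phi(1)<0.64$ for the set $\{1\}$;
- $0.775$ for sets with product $1$ and at least two others, since $V\ge10$;
- $0.75$ for sets without product $1$.

In construction (b), take $\lambda=1/3$. A set of weight $V$ that contains product $1$ has $\sum_{j\in S}(r_j-\lambda)v_j=(1+V)/3$. The perturbation vanishes at the weight of every set other than $S^{(a)}$. Hence $F=\beta(1+\epsilon)/3=1/(3M)$ for $S^{(a)}$, and $F=\beta/3$ for the other sets containing product $1$. Sets without product $1$ have $F=\beta V/(3(1+V))<\beta/3$. The maxima over the $M$ nests sum to $1/3$, so $R^*=1/3$. The gap is at least $\beta\epsilon/3$.

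**Inequality (9).** Let $P$ and $P'$ be proportional to positive vectors $w$ and $w'$, whose no-purchase entries equal $1$ and whose sums are $Z$ and $Z'$. Using $\ln x\le x-1$,
$$\mathrm{KL}(P\|P')=\frac1Z\sum_jw_j\ln\frac{w_j}{w_j'}+\ln\frac{Z'}Z\le\frac1Z\sum_j\frac{(w_j-w_j')^2}{w_j'}\le\sum_j\frac{(w_j-w_j')^2}{w_j'} .$$
In our model $w_j=v_jh(V)$, and only the entries of nest $i$ change with its type.

In construction (b), types $0$ and $a$ differ only if $S_i=S^{(a)}$. In that case the entries of nest $i$ are multiplied by $1+\epsilon$, and the divergence is at most $\beta\epsilon^2$. This happens for at most one $a$.

In construction (a), let $V$ be the weight of $S_i$ under type $0$. Types $0$ and $a$ differ only if $a+1\in S_i$, which holds for at most $V/5$ values of $a$. By Lemma 2(1),
$$1\le\frac{h(V-\epsilon)}{h(V)}\le\frac V{V-\epsilon}.$$
So the relative change in $w_j$ is $O(\epsilon/V)$ for $j\ne a+1$, and $O(\epsilon)$ for $j=a+1$. Since $\sum_{j\in S_i}w_j\le\beta$ and $w_{a+1}\le5\beta/V$, each divergence is $O(\beta\epsilon^2/V)$. Summing over $a$ gives (9). ∎
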